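\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gr}[1]{\langle #1\rangle}

\begin{document}

\title{A polynomial-time key recovery attack on the Ising model public-key cryptosystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cryptosystem of Kabashima, Murayama and Saad, in which two sparse random matrices $A$ and $B$ are concealed in a dense public key $B^{-1}AD$. We prove that the proposed system, with two unit elements per row of $A$ and of $B$, can be broken in polynomial time. For any $\eta>0$ and large keys, the attack computes from the public key a list that contains $A$ and $B$, up to relabelling, with probability at least $1-\eta$, whatever $D$ is. It also covers irregular ensembles of fixed bounded degrees, under mild conditions on the minimal degrees and on the randomness and rank of $B$. In this class it succeeds whenever belief propagation decrypts without an initial bias. If $A$ is specified by its degree distributions alone, it also succeeds whenever belief propagation decrypts, at some positive noise level, from an arbitrarily small bias. The exponent of the running time is large and depends on $\eta$ and on the ensemble.
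\end{abstract}

Public-key cryptosystems allow strangers to exchange confidential messages over an open channel, and much of electronic communication depends on them. Systems built on error-correcting codes~\cite{McEliece} are attractive because they decrypt quickly and do not rely on number theory. Their security has two separate requirements. Corrupted codewords must be hard to decode without the secret structure of the code, and that structure must be hard to extract from the public key.

One such system was proposed by Kabashima, Murayama and Saad~\cite{KMS,SKM}. It uses MacKay-Neal (MN) codes~\cite{MacKay}, a variant of Gallager's codes~\cite{Gallager} in which the message bits enter the parity checks but are not transmitted. Statistical physics predicts that MN codes of small fixed degrees reach Shannon's bound, and this has recently been proved for row weights three~\cite{Kasai}. The owner of the key decrypts by belief propagation (BP). An eavesdropper faces an Ising spin glass with a golf-course energy landscape, and on this basis the system was judged secure in~\cite{SKM}. Irregular constructions such as~\cite{KS} were suggested there as alternative keys.

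Structural attacks are known when the sparsity is directly observable. Checks that involve only transmitted bits are low-weight words of the dual code and can be searched for~\cite{MRS}. Low-weight words have also been used against quasi-cyclic and convolutional keys~\cite{OTD,LT}. The MN key can be factorised in polynomial time if the scrambling matrix $D$ is omitted~\cite{SSK}, and the product of a sparse matrix with a dense square one, which corresponds to $B=I$, is attacked in~\cite{DJ}. For the full system, \cite{SSK} analyses attackers who already hold part of the secret. We know of no earlier polynomial-time attack on it from the public key alone. The difficulty is that every check contains untransmitted bits. Here we recover these bits, as linear functions on the public code, and with them the private key. The property of $A$ that lets BP get started turns out to be the property that exposes it.

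In the cryptosystem, a plaintext $\xi\in\mathbb F_2^N$ is sent as $J=G\xi+\zeta$, where the $M$ bits of $\zeta$ are independently equal to one with probability $p<1/2$. The public key is $G=B^{-1}AD$. The matrices $A$ ($M\times N$) and $B$ ($M\times M$) are sparse, $D$ is invertible, and all operations are modulo 2. In the regular construction $A$ has $K$ unit elements per row and $C$ per column, and $B$ has $L$ per row and column. The choice studied in~\cite{SKM} is $K=L=2$. The columns of $G$ span the code
\[
\cC=\{x\in\mathbb F_2^M:\ As+Bx=0\ \text{ for some } s\in\mathbb F_2^N\}.
\]
We let the public key be \emph{any} generator matrix of $\cC$. This covers every $D$, and it also makes sense when $B$ is singular, as it always is for even $L$. We call the $s_i$ \emph{hidden} variables and the $x_j$ \emph{visible} variables. The graph of $H=[A\ B]$ joins each row to the variables occurring in it. We let $N\to\infty$ with $M/N$ fixed, and write whp for ``with probability tending to one''.

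We allow irregular and structured constructions. The rows and columns of $A$ come in finitely many types, each forming a fixed positive fraction. A type prescribes a number of sockets in each of finitely many edge classes. In each class the row and column sockets are matched uniformly at random, conditioned on there being no double edge. We assume that, however the classes are split into two nonempty groups, some row has sockets in both. If there is only one class, so that only the degrees are prescribed, we call $A$ \emph{unstructured}.

The matrix $B$ is independent of $A$. We call the ensemble \emph{admissible} if the following hold for some constants $\Delta$ and $c$.
\begin{enumerate}
\item[(E1)] Rows and columns of $H$ have weight at most $\Delta$. Columns of $A$ have weight at least three. Every row has weight at least one in $A$, at least one in $B$, and at least three in total. Among the rows of weight two in $A$, the fraction with weight $\ell$ in $B$ is non-random and tends to a limit $\pi_\ell$.
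\item[(E2)] Any $k$ given entries of $B$ are all equal to one with probability at most $(c/N)^k$.
\item[(E3)] The corank of $B$ is $o(N)$ whp. The sum of all rows of $H$ is either zero or of weight at least $N/c$.
\end{enumerate}

We use some standard facts about such random graphs~\cite{RU,HHM}. The absence of double edges has probability bounded away from zero, so we may ignore the conditioning when proving statements that hold whp. Neighbourhoods of radius $O(\log\log N)$, in the graph of $A$, of a bounded number of random nodes can be coupled whp with independent branching trees. The fraction of nodes with a given local property is concentrated about its mean. Finally, $k$ given pairs occur in a random matching of $n$ sockets to $n$ sockets with probability at most $(e/n)^k$. Hence $A$, and therefore $H$, obeys the bound (E2) with a larger constant.

The regular ensembles with $C\ge3$ and $K+L\ge3$, where $B$ also comes from a random matching, are admissible. Only the corank needs an argument. A uniformly random set of $Lk$ row sockets that meets each row evenly contains each socket with probability $k/M$, and is determined by its restriction to $(L-1)M$ sockets. By subadditivity of entropy there are at most $2^{(L-1)MH_2(k/M)}$ such sets, where $H_2$ is the binary entropy. The expected size of the kernel of $B$ is thus at most
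\[
\sum_k\binom Mk 2^{(L-1)MH_2(k/M)}\Big/\binom{LM}{Lk}\le (M+1)(LM+1).
\]

One may instead take for $B$ a fixed matrix of bounded degrees whose graph is a forest or a single cycle. Shuffling its columns, and its rows within each type, does not change the attacker's problem. After the shuffle (E2) holds, since a forest with $n$ nodes and $k$ edges has at most $(2M)^{n-k}\Delta^k$ embeddings, each of probability $O(1/N)^n$. In particular, the natural invertible choice for $L=2$ is the bidiagonal matrix, which satisfies (E3) unless all column weights of $A$ are even. In that case $x_M$ vanishes on $\cC$, and appending the all-ones column to $G$ gives a public key for the \emph{cyclic} bidiagonal matrix, which does satisfy (E3). The attack below therefore applies to the $K=L=2$ system in either form.

The authorised user runs BP on the graph of $H$. When all rows of $A$ have weight at least two, BP needs a small bias to leave the paramagnetic state. We model this generously, by disclosing each hidden bit independently with probability $\epsilon$. We say that BP \emph{decrypts at} $(p,\epsilon)$ if the expected fraction of wrong hidden bits after $t$ iterations, with ties broken at random, tends to zero when first $N\to\infty$ and then $t\to\infty$. Our main result is the following.

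\begin{theorem}
Fix an admissible ensemble for which at least one of the following holds.
\begin{enumerate}
\item[(a)] BP decrypts at $(p,0)$ for some $p\ge0$.
\item[(b)] $A$ is unstructured, and for some $p>0$ BP decrypts at $(p,\epsilon)$ for every $\epsilon>0$.
\item[(c)] $A$ is unstructured and all its rows have weight two.
\end{enumerate}
Then for every $\eta>0$ there is a randomised polynomial-time algorithm with the following property. Given any generator matrix of $\cC$, it outputs a list of pairs of matrices. For all large $N$, with probability at least $1-\eta$, the list contains $(A,B)$ up to the order of the rows of $H$ and of the columns of $A$.
\end{theorem}

A list is as useful to the eavesdropper as the key itself.

\begin{corollary}
Under the same hypotheses, let the plaintext be uniform and let $p<1/2$ be arbitrary. Suppose the authorised user has a polynomial-time decoder, insensitive to the two orderings, that finds $G\xi$ from $A$, $B$ and $J$ with probability $P$. Then, for large $N$, a polynomial-time algorithm finds $G\xi$ from $G$ and $J$ with probability at least $P-\eta$.
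\end{corollary}

\begin{proof}
Run the decoder with every key on the list, and return the output in $\cC$ that is closest to $J$. The posterior probability of a codeword is a non-increasing function of its distance from $J$. So if the true key is on the list, the answer is at least as likely to be correct as that of the authorised user.
\end{proof}

Gaussian elimination then gives $\xi$ up to the kernel of $G$, which is all that the ciphertext determines.

The attack recognises a hidden variable as the meeting point of three independent ways of computing it. Locating a hidden node from triples is an old idea for latent trees~\cite{PT}, and recovering a graph from its circuits goes back to Whitney~\cite{Whitney}. When $A$ has rows of weight one, computations of bounded size suffice. Otherwise we need relations of logarithmic size, which we find by random restriction in the manner of Prange~\cite{Prange}. The main difficulty is then that cycles create false meeting points, polynomially many of them, and these must be told apart from true ones.

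We describe the algorithm as receiving $O(\log N)$ bits of \emph{advice}, which may depend on the private key. The real algorithm tries all advice strings, stops each run at the polynomial time bound, and lists the results.

We begin with the linear algebra available to the unauthorised user. Let $V$ be the quotient of $\mathbb F_2^{N+M}$ by the row space of $H$. The \emph{value} $[v]\in V$ of a variable $v$ is the class of its unit vector, and $[S]=\sum_{v\in S}[v]$. A set $Z$ of variables is a \emph{relation} if $[Z]=0$, and a minimal nonempty relation is a \emph{circuit}. A set of visible variables is a relation exactly when the corresponding rows of $G$ sum to zero. The attacker may therefore identify the visible values with the rows of $G$.

Sets are added by symmetric difference. The \emph{boundary} $\partial T$ of a set $T$ of rows consists of the variables occurring in an odd number of them. The relations are exactly the boundaries. Let $\gr T$ be the subgraph formed by the rows in $T$ with all their edges and variables. Its leaves are variables, and they belong to $\partial T$. A node of the graph of $H$ is \emph{$g$-exceptional} if the ball of radius $g$ about it is not a tree.

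\begin{lemma}\label{structure}
For fixed $g$, the expected number of $g$-exceptional nodes is bounded. There are constants $\gamma,\beta>0$, with $9\beta\le\gamma/(\Delta+1)$, such that whp the following hold.
\begin{enumerate}
\item[(i)] Every subgraph with $n\le\gamma N$ nodes has at most $1.1n$ edges.
\item[(ii)] If $T$ is \emph{small}, meaning $|T|\le\gamma N/(\Delta+1)$, then $\gr T$ has at least $|T|/3$ leaves.
\item[(iii)] Every relation $Z$ with $|Z|\le\beta N$ is the boundary of a unique set $T(Z)$ of at most $3\beta N$ rows. Moreover $|T(Z)|\le3|Z|$, and $T(Z+Z')=T(Z)+T(Z')$ whenever all three are defined.
\item[(iv)] For any fixed $c_1$, connected subgraphs with at most $c_1\log N$ nodes have a bounded number of independent cycles.
\end{enumerate}
\end{lemma}

\begin{proof}
By (E2) for $H$, the expected number of cycles of any fixed length is bounded, which gives the first statement. The expected number of subgraphs with $n$ nodes and $m=\lfloor1.1n\rfloor+1$ edges is at most $e^{O(n)}(n/N)^{m-n}$. For small $\gamma$ its sum over $n\le\gamma N$ tends to zero, which proves (i). The expected number of trees on $n$ nodes with $k$ further edges is at most $N^{1-k}n^{2k}e^{O(n+k)}$. Taking $k$ large proves (iv).

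For (ii), let $\gr T$ have $m\ge3|T|$ edges and $n_1$ leaves. It has at most $(m+n_1)/2$ variables, so (i) gives $m\le1.1\,(m/3+(m+n_1)/2)$. Thus $m\le6.6\,n_1$ and $|T|\le3n_1$.

For (iii), fix a small $\alpha>0$. Call $T$ \emph{mixed} if, in some class, the fraction of row sockets that belong to $T$ lies in $[\alpha,1-\alpha]$. Condition on the matchings of the other classes. The column sockets matched to $T$ in this class form a uniformly random set of given size. At the cost of a factor $O(N)$ in probability we may select them independently instead. Each column with a socket in the class then has a prescribed parity with probability at most $1-\alpha$. So the hidden part of $\partial T$ equals any given set with probability at most $e^{-c'N}$, where $c'=c'(\alpha)>0$.

By (E3), only $2^{o(N)}$ sets $T$ share a given visible part of the boundary. If $\beta$ is small enough, a union bound over the possible boundaries shows that whp no mixed $T$ has $|\partial T|\le\beta N$.

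So let $Z=\partial T$ with $T$ not mixed. For small $\alpha$, no row type can have sockets both in a class where the fraction is below $\alpha$ and in one where it is above $1-\alpha$. All classes are therefore of the same kind, and either $T$ or its complement $T^c$ has at most $\alpha\Delta M$ rows. In the second case the sum of all rows has weight at most $\beta N+\alpha\Delta^2M<N/c$. It is then zero by (E3), and $Z=\partial T^c$. In both cases $Z$ is the boundary of a small set, which by (ii) has at most $3|Z|$ rows. Uniqueness and additivity hold because, by (ii), a small set with empty boundary is empty.
\end{proof}

We assume (i)--(iv) from now on, and note three consequences. Every component of $\gr{T(Z)}$ has a nonempty boundary contained in $Z$, so this graph is connected when $Z$ is a circuit. A variable that is not 12-exceptional has a nonzero value shared by no other variable, since a tree $\gr T$ has at least three leaves. Lastly, for a set $Y$ of at most $\beta N$ variables, let $T[Y]$ be the union of the $T(Z)$ over all relations $Z\subseteq Y$. Then
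\begin{equation}\label{support}
|T[Y]|\le6|Y|,\qquad\text{and every leaf of $\gr{T[Y]}$ lies in $Y$.}
\end{equation}
The bound holds because each row of $T[Y]$ lies in $T(Z)$ for half of the relations $Z\subseteq Y$. A leaf of $\gr{T[Y]}$ is a leaf of some $\gr{T(Z)}$, and so lies in $Z$.

The test for a hidden variable can now be stated. A \emph{fork} consists of three disjoint nonempty sets $S_1,S_2,S_3$ of variables such that the only nonempty relations in their union $Y$ are the three circuits $S_a\cup S_b$. Its \emph{centre} is the common value $[S_1]=[S_2]=[S_3]$. Its \emph{support} is $\gr{T[Y]}$, a connected graph containing $Y$. Forks can be recognised from the values of their variables. All forks below have size $O(\log N)$.

\begin{lemma}\label{centre}
The centre of a fork is either the value of a single variable, or a sum of values of variables that lie on cycles of its support.
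\end{lemma}

\begin{proof}
By additivity, each row of the support lies in exactly two of the sets $T(S_a\cup S_b)$. We can thus partition the rows into $T_1,T_2,T_3$ with $T(S_a\cup S_b)=T_a\cup T_b$. The set $W=S_a+\partial T_a$ does not depend on $a$, and $[W]$ is the centre. It is nonempty because $S_a$ is not a relation.

A variable of $W$ lies in at most one $S_a$. It therefore lies in $\gr{T_a}$ for at least two values of $a$, and so in all three connected graphs $\gr{T_a\cup T_b}$. Every edge of the support is absent from one of these graphs. Hence no single edge separates two elements of $W$. If $|W|\ge2$, every element of $W$ lies on a cycle.
\end{proof}

To see that forks are plentiful we compare the attacker with a noiseless decoder. Suppose some variables, including all visible ones, are \emph{known}, and let $U$ be the set of the others. In one round of \emph{peeling}, every variable that is the only unknown in some row is removed from $U$. One such row is chosen as its \emph{pivot}. Different variables have different pivots. Let $U_t$ be the set left after $t$ rounds.

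\begin{lemma}\label{progress}
Let $\gamma_1=\gamma/(6\Delta)$, fix $t\ge1$ and put $w=3\Delta^{4t+2}$.
\begin{enumerate}
\item[(i)] If $|U|\le\gamma_1N$, then $|U_t|\le0.82^t|U|$.
\item[(ii)] If $|U_t|\le\gamma_1N$, then all but $3\Delta^2|U_t|$ of the variables $i\in U$ are either $10w$-exceptional or such that $[i]$ is the centre of a fork of at most $w$ known variables.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m$ edges join $U$ to the rows that have at least two unknowns. Lemma~\ref{structure}(i) gives $m\le1.1(|U|+m/2)$. Each variable of $U_1$ carries at least three of these edges, so $|U_1|\le0.82|U|$. Iteration proves (i).

For (ii), declare the rows that meet $U_t$ \emph{blocked}. Then go through the peeled variables from the last round to the first, and block the pivot of a variable if all its other rows are blocked. When $n$ pivots have been blocked, their variables and the blocked rows span at least $3n$ edges on at most $2n+\Delta|U_t|$ nodes. By Lemma~\ref{structure}(i), $n$ never reaches $2\Delta|U_t|+1$. So at most $3\Delta^2|U_t|$ variables occur in blocked rows.

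Say that a row $\mu$ \emph{yields} its variable $k$ at depth $n$ if $[k]$ is a sum of values of known variables, each reached from $k$ by a non-backtracking walk of length at most $2n$ that begins with $\mu$. By induction on the round, a pivot yields its own variable at depth $t$. An unblocked row that is not a pivot therefore yields each of its unknowns at depth $t+1$.

Next let $\mu$ be the unblocked pivot of $k'$. Then $k'$ has another unblocked row, which is either not a pivot or the pivot of a variable from a later round. To obtain a different unknown of $\mu$, use that row for $k'$ and use pivots for the remaining unknowns. Downward induction on the round shows that every unblocked row yields each of its unknowns at depth $2t+1$.

Now let $i\in U$ lie in no blocked row and not be $10w$-exceptional. Choose three of its rows. They lead into three branches of the tree about $i$. In the $a$th branch choose a minimal set $S_a$ of known variables, within distance $4t+2$ of $i$, with $[S_a]=[i]$. The three sets have at most $w$ elements in all.

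If $Z$ is a relation in their union, then $T(Z)$ lies in the tree. Its part in the $a$th branch has boundary $Z\cap S_a$ or $(Z\cap S_a)\cup\{i\}$. So $[Z\cap S_a]$ is $0$ or $[i]$, and by minimality $Z\cap S_a$ is empty or all of $S_a$. Since $[i]\neq0$, the three sets form a fork.
\end{proof}

It follows that an attacker who can peel most of the graph can recover all of it.

\begin{lemma}\label{complete}
Let $\gamma_2=\gamma_1/(6\Delta^2)$. Fix $t$ with $3\Delta^2\,0.82^t\le1/2$, let $w$ be as above, and fix a constant $X$. Suppose that at most $X$ nodes are $10w$-exceptional. Suppose the attacker holds the values of all visible variables and of some unlabelled hidden ones, and that $t$ rounds of peeling from these leave at most $\gamma_2N$ unknowns. Then $H$ can be computed, up to the two orderings, in polynomial time with $O(\log N)$ bits of advice.
\end{lemma}

\begin{proof}
In one \emph{sweep} the attacker enumerates the forks of at most $w$ known variables. Each centre that differs from the values already held is adopted as the value of a new hidden variable, unless it is \emph{false}, meaning that it is the value of no variable. By Lemma~\ref{centre} and (\ref{support}), a false centre is a sum of values of exceptional variables. There are thus at most $2^X$ false centres over all sweeps. The advice gives the step at which each first appears, and it is ignored from then on.

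By Lemma~\ref{progress}, the first sweep leaves at most $\gamma_1N/2+X$ unknowns, and each later sweep reduces $|U|$ to at most $|U|/2+X$. After $O(\log N)$ sweeps at most $2X+1$ unknowns remain. These can be peeled one at a time by Lemma~\ref{progress}(i). The advice specifies each as a sum of fewer than $\Delta$ known values. All values are now known.

It remains to find the rows. Call a circuit $Z$ with $|Z|\le\Delta$ \emph{primitive} if every other circuit that meets $Z$ has at least two elements outside $Z$. Primitive circuits can be listed in polynomial time. We claim that a set containing a non-exceptional variable is a primitive circuit exactly when it is the set of variables of a row. All circuits relevant to this claim have size at most $\Delta+1$, so their rows lie in the tree about that variable.

Let $\mu$ be a row, and let $Z'\neq\partial\{\mu\}$ be such a circuit meeting $\partial\{\mu\}$. In the tree $\gr{T(Z')\cup\{\mu\}}$, a row farthest from $\mu$ has two leaves, which lie in $Z'$ and not in $\partial\{\mu\}$. So $\partial\{\mu\}$ is a circuit and is primitive. Conversely, let $Z$ be a circuit with $|T(Z)|\ge2$, and let $v$ be a variable shared by two of these rows. One branch of $\gr{T(Z)}$ at $v$ has boundary $Z_1\cup\{v\}$, where $Z_1\subset Z$ is nonempty and omits the leaves of the other branches. This relation contains a circuit that meets $Z_1$, so $Z$ is not primitive.

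The list of primitive circuits therefore differs from the list of rows in a bounded number of entries, which the advice corrects.
\end{proof}

We now examine what successful decryption says about peeling. For unstructured $A$, let $\rho_k$ and $\Lambda_k$ be the fractions of its edges that lie in rows and in columns of weight $k$, and put
\[
\rho(q)=\sum_k\rho_kq^{k-1},\quad \Lambda(z)=\sum_k\Lambda_kz^{k-1},\quad
\Phi(q)=1-\Lambda(1-\rho(q)),\quad \nu=\rho_2\Lambda'(1).
\]

\begin{lemma}\label{bp}
In case (a), the expected fraction of hidden variables left after $t$ rounds of peeling from the visible variables tends to zero as $N\to\infty$ and then $t\to\infty$. In cases (b) and (c), $\Phi(q)>q$ for $0<q<1$, and either $\rho_1>0$ or $\nu>1$.
\end{lemma}

\begin{proof}
On a tree, BP is the Bayes rule for a uniformly random solution of the checks, and its error probability does not depend on which solution was sent~\cite{RU}. Noise of rate $p$ can be produced by erasing each bit with probability $2p$ and replacing the erased bits by coin tosses. So a hidden bit with a tree neighbourhood is wrong with at least half the probability that erasure BP leaves it undetermined. For $\epsilon=0$, a bit determined in $t$ iterations is also peeled in $t$ rounds. This settles (a). In case (c) we have $\Phi(q)\ge1-(1-q)^2$ and $\nu\ge2$.

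In case (b) put $\theta(q)=1-2p(1-q)^\Delta$. We claim that
\begin{equation}\label{de}
1-\Lambda\bigl(1-\theta(q)\rho(q)\bigr)\ge q\qquad(0<q<1).
\end{equation}
Suppose this fails at $q$, and take $\epsilon$ smaller than the deficit. Condition on $B$, in which whp only $o(N)$ nodes are near short cycles. Messages that enter a bounded tree of $B$ through different sockets of $A$ are asymptotically independent. We show by induction on the iteration that each is determined with probability at most $q+o(1)$. Initially the probability is $\epsilon$.

Every row $\mu$ has a visible variable $j$. The message from $j$ to $\mu$ is undetermined if $j$ is erased and each other row of $j$ receives an undetermined message through a socket of $A$. This has probability at least $2p(1-q)^\Delta-o(1)$. A row reached along a random edge of $A$ thus returns a determined message with probability at most $\theta(q)\rho(q)+o(1)$. The next message from a hidden variable is then determined with probability at most $\epsilon+1-\Lambda(1-\theta(q)\rho(q))+o(1)\le q+o(1)$, which completes the induction.

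After any fixed number of iterations, a hidden bit is therefore undetermined with probability at least $(1-\epsilon)(1-\theta(q))^\Delta-o(1)$. This contradicts (b) and proves (\ref{de}). Since $\theta(q)<1$, we get $\Phi(q)>q$. If $\rho_1=0$, letting $q\to0$ in (\ref{de}) gives $(1-2p)\nu\ge1$.
\end{proof}

This proves the theorem whenever peeling starts by itself. In cases (b) and (c) with $\rho_1>0$, peeling on the branching tree follows the recursion $q_{n+1}=\Phi(q_n)$ from $q_0=0$, and $q_n\to1$. So in these cases, as in case (a), the expected unpeeled fraction is arbitrarily small for large $t$. By Markov's inequality we may choose $t$, and then $X$, so that the hypotheses of Lemma~\ref{complete} hold with probability at least $1-\eta$.

The remaining case includes the $K=L=2$ system. From here on $A$ is unstructured, $\rho_1=0$ and $\nu>1$. For a circuit $Z$ of visible variables, every row and every hidden variable of $\gr{T(Z)}$ now has at least two edges from $A$, so this graph contains a cycle. Visible circuits of bounded size are thus confined to exceptional nodes, and the sweeps cannot begin. Longer circuits are nevertheless within reach.

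\begin{lemma}\label{list}
Given the values of a set of variables and a bound $z=O(\log N)$, one can list in randomised polynomial time, whp, all circuits of size at most $z$ among them.
\end{lemma}

\begin{proof}
Fix $\delta>0$ with $\delta\le(2e\Delta^2)^{-3}$ and $\delta(N+M)\le\beta N/2$. Form $Y$ by keeping each of the variables independently with probability $\delta$. Split $Y$ into its matroid components, in which two variables belong together if they lie in a common circuit. This can be done by Gaussian elimination~\cite{Oxley}. Put $n_0=\lceil z\log_2(1/\delta)\rceil+2$, and test all subsets of each component that has at most $\Delta n_0$ elements.

A given circuit $Z$ of size at most $z$ lies in $Y$ with probability at least $\delta^z$. Condition on this event. Whp $|Y|\le\beta N$, and the matroid component of $Z$ then lies in the connected component of $\gr{T[Y]}$ that contains $T(Z)$. There are at most $(e\Delta^2)^n$ connected sets of $n$ rows through a given row. By (\ref{support}) and Lemma~\ref{structure}(ii), such a set can be that component only if its at least $n/3$ leaves all lie in $Y$. So the component has $n$ rows with probability at most $(e\Delta^2)^n\delta^{n/3-z}\le2^{-n}\delta^{-z}$.

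Summing over $n>n_0$, we see that one trial finds $Z$ with probability at least $\delta^z/2$. There are $e^{o(N)}$ possible circuits, so $N\delta^{-z}$ trials find them all whp.
\end{proof}

The size at which to look must be chosen with care. A \emph{chain} is a path between hidden variables that uses only hidden variables and rows of weight two in $A$. Its \emph{weight} is the total weight of its rows in $B$. Define $\lambda>1$ and $\tau$ by
\[
\nu\sum_\ell\pi_\ell\lambda^{-\ell}=1,\qquad \tau=\log_\lambda N .
\]
The next two lemmas express the fact that a connection between two typical places costs a weight of about $\tau$.

For $m\in\{2,6\}$, call an $m$-tuple of distinct hidden variables, the \emph{roots}, \emph{good} if it has the following property. Whenever $T$ is small, $\gr T$ is connected and contains the roots, and $\gr T$ has at most $(m+\frac12)\tau$ leaves, each visible or a root, then $\gr T$ has at most one cycle.

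\begin{lemma}\label{good}
Whp all but $o(N^m)$ of the $m$-tuples are good.
\end{lemma}

\begin{proof}
Fix the roots, and suppose that such a graph has $k\ge2$ independent cycles. It has $O(\log N)$ nodes by Lemma~\ref{structure}(ii), so $k$ is bounded by Lemma~\ref{structure}(iv). Delete its visible leaves and call the rest the \emph{skeleton}. Only roots can have degree one in the skeleton. Summing degrees shows that at most $2k-2+m$ of its nodes have degree three or more.

Take as \emph{junctions} these nodes, the roots, and the neighbours of the rows of degree three or more. Every visible variable of the skeleton is then a junction. The skeleton consists of $n'$ junctions joined by $n'+k-1$ links, each a single edge or a possibly closed chain. There are boundedly many such patterns, and the chains have total weight at most $(m+\frac12)\tau$.

The junctions can be chosen in $O(N^{n'-m})$ ways, and each single edge contributes a probability $O(1/N)$. Let $A$ have $E$ edges. Consider a chain between two given sockets whose rows have weights $\ell_1,\dots,\ell_n$ in $B$. Whatever $B$ is, there are $E\rho_2(\pi_{\ell_r}+o(1))$ choices for the $r$th row with its orientation. There are $E\Lambda'(1)$ choices for each of the $n-1$ inner variables with its two sockets. Each of the $2n$ socket pairings contributes a factor $1/(E-O(\log N))$. The chain therefore contributes $O(1/N)\prod_r(\nu\pi_{\ell_r}+o(1))$.

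Bound the indicator of the weight constraint by $\lambda^{(m+1/2)\tau}\prod\lambda^{-\ell_r}$, and sum over weights and over lengths $n=O(\log N)$. By the definition of $\lambda$, each chain then contributes $N^{-1+o(1)}$. The expected number of skeletons is at most
\[
N^{n'-m}\,N^{-(n'+k-1)}\,N^{m+1/2+o(1)}=N^{3/2-k+o(1)}\to0 .
\]
Markov's inequality completes the proof.
\end{proof}

Following a socket of a hidden variable leads, with probability $\rho_2$, through a row of weight two to a new variable and its further sockets. In the limit this is a branching process of sockets with mean $\nu>1$. Call a socket \emph{long} if a chain of $d=\lceil\log\log N\rceil$ rows starts at it. Under the coupling with the branching tree, a socket at bounded depth is whp long exactly when its process survives for ever. The proof of the next lemma follows the usual argument for typical distances in random graphs~\cite{HHM}.

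\begin{lemma}\label{connect}
In the graph of $A$, expose the neighbourhoods of radius $4d$ of a bounded number of random hidden variables. Designate in them a bounded number of pairs of long sockets, at bounded depth and pointing outwards, none descending from another. Then whp each pair can be joined by a chain of weight at most $1.05\tau$, with the following properties. The chains are disjoint apart from their ends, and meet the exposed neighbourhoods only behind their own sockets. No two rows in the chains or the neighbourhoods share a visible variable.
\end{lemma}

\begin{proof}
Put $\sigma=1/200$. The numbers $\nu\pi_\ell\lambda^{-\ell}$ form a probability distribution; let $\bar\ell$ be its mean. In the branching process, the expected number of sockets reached in $n$ steps with weights $\ell_1,\dots,\ell_n$ is $\lambda^{\sum\ell_r}\prod_r\nu\pi_{\ell_r}\lambda^{-\ell_r}$. By the law of large numbers we can fix $n$ so that the expected number reached with weight at most $(1+\sigma)\bar\ell n$ is at least $4b$, where $b=\lambda^{(1-2\sigma)\bar\ell n}\ge2$.

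Condition on $B$. Whp the exposed neighbourhoods are disjoint trees whose rows share no visible variables, and each designated socket leads by chains to a diverging number of unmatched sockets. We continue to expose the matching from these. We abandon any step that reaches an exposed node, or a row sharing a visible variable with an exposed row. As long as $o(N)$ nodes are exposed, each step agrees with an independent step of the branching process except with conditional probability $o(1)$.

From a current set of $y$ sockets explore $n$ steps, and collect the ends of the chains of weight at most $(1+\sigma)\bar\ell n$. Each disagreement loses a bounded number of ends. By Hoeffding's inequality at least $by$ unmatched ends are obtained, except with probability $e^{-\Omega(y)}$. Keep $\lceil by\rceil$ of them, and repeat until at least $N^{1/2+\sigma}$ are held. The failure probabilities sum to $o(1)$, and $O(N^{1/2+\sigma})$ nodes are exposed.

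Do this for each designated socket in turn. Whp the starting sets, of polylogarithmic size, are untouched before their turn, and the finished sets lose only a vanishing fraction of their sockets. For each pair, follow the sockets of one finished set through one more row. Each arrives at the partner set with conditional probability $\Omega(N^{\sigma-1/2})$, so whp one of them does. The resulting chain has weight at most
\[
\frac{(1+2\sigma)(1+\sigma)}{1-2\sigma}\,\tau+O(d)\le1.05\tau .\qedhere
\]
\end{proof}

We can now produce the hidden variables from which the sweeps will start. A \emph{hub} is a hidden variable with at least three long sockets. We accept a value only when it is the centre of \emph{two} forks that overlap very little. A false centre needs a cycle in the support of each fork. The weight budget allows only one cycle between the two, and the small overlap then forces this cycle to be short.

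\begin{lemma}\label{seeds}
For all $\kappa,\eta>0$ there is a randomised polynomial-time algorithm, with $O(\log N)$ bits of advice, that for large $N$ does the following with probability at least $1-\eta$. It computes from $G$ the values of a set of hidden variables that includes all but $\kappa N$ of the hubs.
\end{lemma}

\begin{proof}
We start with an observation. Suppose that $\gr{T_0}$ is connected and contains both a good $m$-tuple and a set $Y$ of at most $(m+\frac12)\tau$ variables, each visible or a root. Then
\begin{equation}\label{noextra}
T_0\subseteq T[Y]\quad\text{implies}\quad T[Y]=T_0 .
\end{equation}
Indeed, $\gr{T[Y]}$ is connected, so by (\ref{support}) it has at most one cycle. Suppose it has $r\ge1$ extra rows, carrying $f\ge3r$ edges, and $v$ extra variables. None of the extra variables is a leaf, and the number of independent cycles is at least $f-r-v$. If $r=1$, then $v=0$ and this number is at least two. If $r\ge2$, then $v\le(f-1)/2$ and the number is at least $f/6+1/2>1$. This proves (\ref{noextra}).

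\emph{Naming a few hidden variables.} Let $\cP$ be the set of hidden variables with at least two long sockets. Whp it has linear size. By Lemmas~\ref{good} and~\ref{connect} and Markov's inequality, whp all but $o(N^2)$ pairs $i,i'\in\cP$ are good and are joined by two chains as in Lemma~\ref{connect}. Let $T_0$ be the rows of the resulting cycle and $Y=\partial T_0$ their visible variables. No nonempty proper subset of $T_0$ covers every hidden variable evenly, so (\ref{noextra}) shows that $Y$ is a circuit. The visible values along one of the two chains sum to $[i]+[i']$. This vector is thus the sum over a subset of a circuit listed by Lemma~\ref{list}, and $O(\log N)$ bits suffice to name it. Fix $i_0\in\cP$ such that $[i]+[i_0]$ can be named for all but $o(N)$ of the $i\in\cP$.

If all rows of $A$ have even weight, then $s=(1,\dots,1)$, $x=0$ satisfies the checks. So $[i_0]$ is outside the span of the visible values, and the attacker represents it by a new basis vector. Otherwise, since columns of $A$ have weight at least three, whp a positive fraction of the rows of odd weight in $A$ have all their hidden variables in $\cP$. For one such row $\mu$, every term of
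\[
[i_0]=\sum_{\text{visible }j\in\mu}[j]+\sum_{\text{hidden }i\in\mu}\bigl([i]+[i_0]\bigr)
\]
can be named. In both cases the advice can supply $[i]$ for any bounded number of $i\in\cP$, outside a set of size $o(N)$.

\emph{The test.} Let $h$ be a large constant. The advice supplies the values of a good six-tuple of roots in $\cP$, to be chosen below. The attacker lists the circuits of size at most $6.5\tau$ among the visible variables and the roots. A fork is determined by two of its circuits, so all forks of this size can be listed as well. A vector is \emph{accepted} if it is the centre of two forks that share between $1$ and $h$ variables, and whose union contains all six roots and has at most $6.5\tau$ elements.

\emph{Few accepted vectors are false.} The union of the two supports is connected and contains the roots, and its leaves lie in the two forks. It therefore has at most one cycle. If the centre is false, then by Lemma~\ref{centre} both supports contain this cycle, and the centre is a sum of values of variables on it. As in Lemma~\ref{good}, the skeleton of the union has at most six nodes of degree three or more. Every other row on the cycle has a visible variable that is a leaf of the union. That variable is a leaf of both supports, so it belongs to both forks. Hence the cycle has at most $h+6$ rows.

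Every false accepted vector is thus a sum of values of $(h+6)$-exceptional variables. With probability at least $1-\eta/3$ the number of such vectors is below a constant, and the advice removes them. Each remaining vector that is not already held is the value of a new hidden variable.

\emph{Most hubs are accepted.} Call a hub $k$ an \emph{$h$-hub} if three nonempty chains from $k$, otherwise disjoint and of total weight at most $h$, end in variables that each have two further long sockets. The surviving sockets of the branching process form a process with no deaths and mean $\nu>1$, which almost surely branches. So for large $h$, with probability at least $1-\eta/3$, all but $\kappa N/2$ of the hubs are $h$-hubs.

Take an $h$-hub $k$ and six roots in $\cP$. Whp, for all but $o(N^7)$ such choices, the roots are good and Lemma~\ref{connect} joins the six long sockets above to the six roots. Together with the three initial chains this gives a tree of chains whose six ends are the roots. Let $T_0$ be its rows, and let $Y$ consist of the roots and the visible variables of $T_0$. Then $|Y|\le6.3\tau+h+6\le6.5\tau$. Every row of $T_0$ lies on a path between two roots, so $T_0\subseteq T[Y]$. By (\ref{noextra}), the relations in $Y$ are exactly the boundaries of sums of such paths.

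Choose one root beyond each of the three initial chains. The paths from $k$ to these roots give three sets, each consisting of a root and the visible variables along its path. By the description of the relations they form a fork, and its centre is $[k]$. The other three roots give a second fork with the same centre. The two forks share exactly the visible variables of the initial chains, so $[k]$ is accepted. By averaging, there are six roots that are good, can be named, and work for all but $o(N)$ of the $h$-hubs. Only 12-exceptional variables can be lost through having equal values, and the lemma follows.
\end{proof}

To finish the proof of the theorem we peel from the hubs. In the branching tree, let $\mathcal E_0$ be the event that a hidden variable $i$ has two surviving child sockets, one of which leads to a variable that itself has two surviving child sockets. The latter variable is then a hub, and $i$ is known after one round. This event depends only on the subtree below $i$ and has probability $q_0>0$.

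Let $\mathcal E_{n+1}$ be the event that $i$ has a child row whose child variables all satisfy $\mathcal E_n$. Its probability is $q_{n+1}=\Phi(q_n)$, and it implies that $i$ is known after $n+2$ rounds. Lemma~\ref{bp} gives $q_n\to1$. For large $t$, with probability at least $1-\eta/3$, peeling for $t$ rounds from the visible variables and all hubs therefore leaves at most $\gamma_2N/2$ unknowns.

Omitting one hub affects at most $\Delta^{2t+1}$ variables. Apply Lemma~\ref{seeds} with $\kappa=\gamma_2/(2\Delta^{2t+1})$ and failure probability $\eta/3$, and then choose $X$ large. The hypotheses of Lemma~\ref{complete} hold with probability at least $1-\eta$, and the theorem is proved.\qed

\medskip

It is instructive to compare the two users in the admissible regular ensembles. For $K=1$ case (a) holds with $p=0$, and for $K=2$ case (c) holds, so the key is exposed for every $L$ and $C$. For $K\ge3$ the attack has nothing to work with. A nonempty visible relation of size at most $\beta N$ would give a subgraph with $m$ edges on at most $m/3$ rows and $m/2$ hidden variables, contrary to Lemma~\ref{structure}(i). But then $\Phi(q)=O(q^2)$, and by Lemma~\ref{bp} BP cannot decrypt from a vanishing bias at any positive noise level. Raising $K$ thus defeats the authorised decoder together with the attack.

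None of this conflicts with the golf-course landscape found in~\cite{SKM}. That landscape describes a search among plaintexts, whereas the key is recovered here before any ciphertext is seen.

We have shown that, for the proposed cryptosystem and a broad class of irregular variants, the sparse matrices can be extracted from the public key in polynomial time. The result has two limitations. 1) It is asymptotic. We have not optimised the exponent, and we make no claim about the cost of the attack at practical key sizes. 2) It concerns fixed admissible ensembles. It does not cover designs whose local structure changes with $N$, decoders that need a bias of fixed positive size, or structured matrices $A$ for which BP needs any bias at all. Open questions include the best exponent for $K=L=2$, and whether the public key for $K,L\ge3$ can be efficiently distinguished from a random matrix.

\end{document}
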